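# Online Coresets and Active Regression for General Losses against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling compresses a regression problem to a few weighted rows. This is harder when rows must be kept or discarded on arrival, and harder still when later rows may depend on earlier decisions. Near-linear sample sizes are known offline for robust losses such as Huber's, and online for $\ell_p$ losses on streams fixed in advance. The standard argument for adaptive streams costs an extra factor of the dimension $d$. We give one sampler that handles general losses, irrevocable decisions and an adversary who sees all past coin flips. For even, monotone losses of at most quadratic growth, convex or not, it maintains a $(1\pm\epsilon)$-coreset of $\tilde O(d/\epsilon^2)$ rows. For growth of order $p>2$ it keeps $\tilde O(d^{p/2}/\epsilon^2)$ rows. When labels are hidden, it maintains a $(1+\epsilon)$-optimal fit over any constraint set with $\tilde O(d^{p/2}/\epsilon^p)$ queries, which is optimal up to logarithmic factors for every $p\ge2$. The guarantees allow an additive error $\eta$ at a cost polylogarithmic in $1/\eta$. The main tool is a sequential covering lemma whose cost is a *clipped* quadratic form.

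## 1 Introduction

In regression, a small weighted sample of the rows can often replace the whole objective $F(x)=\sum_t f(a_t^\top x-b_t)$. For example, $\tilde O(d^{\max\{1,r/2\}}/\epsilon^2)$ rows preserve $F$ up to a factor $1\pm\epsilon$ when $f(z)=|z|^r$ (see [4, 18]). Jambulapati et al. [10] obtained $\tilde O(d/\epsilon^2)$ rows for a large class of subquadratic losses, including the Huber loss. Such a sample is called a coreset.

The same question arises when rows arrive one at a time and each decision is final, as when a label must be bought on the spot. Cohen, Musco and Pachocki [8] answered it for the squared loss, and Woodruff and Yasuda [18] for all powers. Both analyses fix the stream in advance. However, a sample is usually used while it is being collected, so later rows can depend on it. For such *adaptive* streams, the analyses in [5, 11, 12] take a union bound over a net of vectors $x$, which multiplies the size by at least $d$. For the Huber and Tukey losses, we know of no online coreset of near-linear size even on fixed streams.

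We show that online sampling of adaptive streams attains the offline dependence on $d$, up to logarithmic factors, for general losses of polynomial growth. For growth of order $p\ge2$, we maintain a coreset of $\tilde O(d^{p/2}/\epsilon^2)$ rows (Theorem 1). The case $p=2$ includes the Huber, Tukey and Cauchy losses, and one sample serves all of them (Corollary 1). The sampler never reads the labels. It therefore also solves online active regression, with $\tilde O(d^{p/2}/\epsilon^p)$ queries (Theorem 2). Proposition 2 gives lower bounds.

The analysis rests on a lemma about guessing (Lemma 3). A randomized online predictor that does not know $x$ guesses all residuals of $x$ with a probability controlled by their clipped squares. Because of the clipping, the cost of a guess can be charged to the loss of $x$, even when that loss is bounded. Sections 3 and 4 treat coresets and active regression, respectively.

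**Related work.** For losses of growth $p\ge 2$, Musco et al. [15] gave offline active regression with $\tilde O(d^{1+p/2}/\mathrm{poly}(\epsilon))$ labels, and reduced the exponent of $d$ to $4-2\sqrt2$ for the Huber loss. Their guarantee has no additive term. Online active regression for powers on fixed streams was studied in [7, 19]. Merge-and-reduce tolerates adaptive streams [5], but it revises earlier decisions. We claim nothing new for squared-loss coresets, where matrix martingale inequalities are available; see [9].

Several of our techniques come from earlier work. Our scores are a one-pass counterpart of the multiscale weights of [10] and are related to online Lewis weights [18]. Kim, Yang and Jun [13] control a clipped, direction-dependent quadratic form by using one ordinary Gram matrix per dyadic scale and a determinant count. Lemmas 1 and 2 use this technique, with matrices that can be computed online. Fractional sequential covers, and chaining along them, are due to Alon et al. [1] and Block, Dagan and Rakhlin [3]. The Gaussian shift in Lemma 3 is the usual proof device for the dual Sudakov inequality [4]. We also use the method of mixtures (as in [2]) and an exponential inequality in the style of Catoni [6].

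## 2 Problem Definition

**Notations.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Write $[n]=\{1,\dots,n\}$, $\|v\|_V^2=v^\top Vv$ and $(u)_+=\max\{u,0\}$. Fix constants $p\ge2$ and $\alpha\in(0,1]$. The letter $C$ and the notation $O(\cdot)$ hide factors depending only on them. Given the stream length $n$ and $\epsilon,\delta,\eta\in(0,1]$, let
$$L=\ln\frac{8nd}{\epsilon\delta\eta}.$$
The notation $\tilde O$ hides powers of $L$.

**Losses.** A *loss* is an even function $f:\mathbb R\to[0,\infty)$, not identically zero and nondecreasing on $[0,\infty)$, such that
$$f(cz)\le c^pf(z)\quad(c\ge1),\qquad f(z)\le|z|^\alpha\quad(|z|\le1).\tag{1}$$
Convexity and homogeneity are not required, and $f$ may be bounded. After scaling, the Huber, Tukey and Cauchy losses satisfy (1) with $p=2$. The loss $|z|^r$ satisfies it with $p=\max\{2,r\}$ and $\alpha=\min\{1,r\}$.

**Protocol.** In round $t\in[n]$, an adversary who knows all past coin flips chooses a row $a_t\in\mathbb B\setminus\{0\}$, a label $b_t\in[-1,1]$ and a loss $f_t$. The learner then flips fresh coins and irrevocably assigns a weight $w_t\ge0$. The row is *kept* if $w_t>0$. Define
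$$z_t(x)=a_t^\top x-b_t,\quad \ell_t(x)=f_t(z_t(x)),\quad F_T(x)=\sum_{t\le T}\ell_t(x),\quad \tilde F_T(x)=\sum_{t\le T}w_t\ell_t(x).$$
Other bounds on the rows, labels, losses or $\|x\|_2$ reduce to these by rescaling, and enter only through $\ln(1/\eta)$.

**Online coresets.** The learner sees $(a_t,b_t,f_t)$. It must keep few rows while ensuring
$$|\tilde F_T(x)-F_T(x)|\le\epsilon\,(F_T(x)+\eta)\qquad\text{for all }T\in[n],\ x\in\mathbb B.\tag{2}$$
By appending $b_t$ to $a_t$ and $-1$ to $x$, and rescaling, we assume $b_t=0$ in this problem.

**Online active regression.** The learner sees $(a_t,f_t)$, and sees $b_t$ only if it queries it in round $t$. Given any time $T$ and any nonempty compact $\mathcal K\subseteq\mathbb B$, it must return $\hat x\in\mathcal K$ with
$$F_T(\hat x)\le(1+\epsilon)\min_{x\in\mathcal K}F_T(x)+\epsilon\eta.\tag{3}$$

## 3 Online Coresets

The sampler maintains one matrix for each dyadic scale of the objective. It takes an exponent $k\in\{2,p\}$ and a number $m$ of copies, so that we can reuse it in Section 4. The constants $C_0$, $C_1$ (used in Section 4) and $C_2$ are chosen sufficiently large, in this order.

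> **Algorithm 1 (PeelSample).**
>
> **Initialize:** $J=\lceil C_0L\rceil$, $\;M=C_2(dL)^{p/2-1}L^{2+3k/2}\epsilon^{-k}$, and $V_0^j=I$ for every *level* $j\in\{-J,\dots,J\}$.
>
> **For** $t=1,\dots,n$:
> 1. For every level $j$, compute
> $$r_t^j=\|a_t\|_{(V_{t-1}^j)^{-1}},\quad u_t^j=a_t/r_t^j,\quad \tau_t^j=\min\{1,2^jf_t(r_t^j)\},\quad V_t^j=V_{t-1}^j+\tau_t^ju_t^j(u_t^j)^\top.$$
> 2. Set $\pi_t=\min\{1,M\max_j\tau_t^j\}$.
> 3. Independently for each copy $h\in[m]$, set $w_t^h=1/\pi_t$ with probability $\pi_t$, and $w_t^h=0$ otherwise.

With rank-one updates, step 1 takes $O(d^2L)$ arithmetic operations and $O(L)$ evaluations of $f_t$. We omit the index $h$ when discussing a single copy.

**Theorem 1.** *Run Algorithm 1 with $k=2$ and $m=1$. Against every adaptive adversary, with probability at least $1-\delta$, it satisfies (2) and keeps $O(d^{p/2}L^{p/2+6}/\epsilon^2)$ rows.*

Call a stream *$\kappa$-conditioned*, for $\kappa\ge1$, if the nonzero singular values of every prefix are at least $1/\kappa$. For $f_t(z)=|z|^r$, every unit vector in the row span then has $F_T(x)\ge(\kappa\sqrt n)^{-r}$. Taking this value as $\eta$ gives $\tilde F_T=(1\pm2\epsilon)F_T$ on all of $\mathbb R^d$.

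The loss can also be chosen after sampling. Let $\mathcal L$ be the set of nonzero functions $f(z)=\psi(z^2)$ with $\psi$ concave, nondecreasing and $\psi(0)=0$. It contains the Huber, Tukey and Cauchy losses with every threshold.

**Corollary 1.** *There is an online sampler that, against every adaptive adversary and with probability at least $1-2\delta$, keeps $O(dL^7/\epsilon^2)$ rows and has the following properties.*

1. *It satisfies (2) simultaneously for every common loss $f\in\mathcal L$ with $f(z)\le|z|^\alpha$ on $[-1,1]$.*
2. *If the stream is $\kappa$-conditioned and $\eta=\kappa^{-2}$, then $\tilde F_T=(1\pm2\epsilon)F_T$ on all of $\mathbb R^d$, for every $f\in\mathcal L$ with $f(cz)\le c^\alpha f(z)$ for $c\in[0,1]$. This includes every Huber loss.*

**Properties of the scores.** We use the quantities
$$\Lambda=(1+n2^J)^{2/\alpha},\quad D=d\log_2\Lambda,\quad\rho=8^{p/2}D^{p/2-1},\quad\beta=3+2\sqrt{\ln 8n},\quad\epsilon_0=\frac{\epsilon}{500J}.$$
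We choose $C_0$ so that
$$2^J\ge\max\big\{2\rho(2^{p+1}n+1),\ 2n(2p\beta/\epsilon_0)^p/\eta\big\}.\tag{4}$$
This is possible because the right side is at most $J^pe^{CL}$, with $C$ independent of $J$. Then $D=O(dL)$.

The next three lemmas hold for every fixed stream and are proved in Appendix A. The first is an elliptical potential bound.

**Lemma 1.** *For every level $j$, we have $\sum_t\tau_t^j\le D$, and $\|u_t^j\|_2^2\le\Lambda$ for all $t$.*

The quadratic form of $V_T^j$ can far exceed $2^jF_T$, since it charges large residuals quadratically. We work instead with the *clipped energy*
$$E_T^j(x)=\sum_{t\le T}\tau_t^j\min\big\{(z_t(x)/r_t^j)^2,\,1\big\}.$$

**Lemma 2.** *For all $j$, $T$ and $x,x'\in\mathbb B$:*

1. *$E_T^j(x)\le\frac18\big(\rho2^jF_T(x)\big)^{2/p}$.*
2. *If $E_T^j(x)\le\frac18$ and $E_T^j(x')\le\frac18$, then $|z_t(x)-z_t(x')|\le3r_t^j$ for all $t\le T$.*

**Lemma 3 (Guessing).** *There are a probability space $(\Omega,\mathsf P)$ of seeds and predictions $\hat z_t^j(\omega)$, depending only on the seed and on $(a_s,b_s,f_s)_{s\le t}$, with the following property. For every fixed stream and all $j$, $T$ and $x\in\mathbb B$, the set*
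$$A_T^j(x)=\big\{\omega:\ |\hat z_t^j(\omega)-z_t(x)|\le(\beta-3)r_t^j\text{ for all }t\le T\big\}$$
*satisfies $\mathsf P(A_T^j(x))\ge\exp\big(-5-CL^2E_T^j(x)\big)$.*

The seed appears only in the analysis. For a fixed seed, each prediction is determined before the coins of its round, so martingale inequalities apply. The bound on $\mathsf P(A_T^j(x))$ holds for every stream, and hence for the stream the adversary ends up producing.

To see why the net disappears, take $p=2$ and ignore logarithms. Guessing $x$ at level $j$ costs $2^jF_T(x)$ in log-probability. The sampling variance of the remaining error is $F_T(x)/(2^jM)$. Each level therefore contributes a deviation of $F_T(x)/\sqrt M$, which does not involve $d$.

### 3.1 Proof of Theorem 1

**Sample size.** By Lemma 1, $\sum_t\pi_t\le(2J+1)MD$ on every stream. The process $\exp\sum_{t\le T}\sum_h(\mathbf 1\{w_t^h>0\}-2\pi_t)$ is a supermartingale. Thus, with probability at least $1-\delta/4$, the number of nonzero weights is at most
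$$2m(2J+1)MD+\ln(4/\delta)=O\big(m(dL)^{p/2}L^{3+3k/2}\epsilon^{-k}\big).\tag{5}$$

**Accuracy.** We turn predictions into lower estimates of the losses:
$$g_t^j(\omega)=f_t\big((|\hat z_t^j(\omega)|-\beta r_t^j)_+\big).$$
Given $T$ and $x,x'\in\mathbb B$, let $G=F_T(x)+F_T(x')+\eta$. The *root level* is the integer $i$ with
$$\tfrac12<\rho2^iG\le1.\tag{6}$$
Since $\eta\le G\le2^{p+1}n+1$, condition (4) gives $|i|\le J$.

Call a pair $(x,x')$ *admissible* if $k=p$, or if $k=2$, all labels are zero and $x'=0$.

**Proposition 1.** *Let $m=1$ or $m=\lceil C_1L^2\rceil$. With probability at least $1-\delta/4$, the following holds for all $T$ and all admissible $(x,x')$. There is a set $B\subseteq\Omega$ with $\mathsf P(B)\ge e^{-C_3L^2}$ such that, for all $\omega\in B$, $y\in\{x,x'\}$ and $h\in[m]$,*
$$0\le g_t^i(\omega)\le\ell_t(y)\quad(t\le T),\qquad\Big|\sum_{t\le T}(w_t^h-1)\big(\ell_t(y)-g_t^i(\omega)\big)\Big|\le\frac{\epsilon}{100}\big(\tilde F_T^h(y)+G\big).\tag{7}$$
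*Here $i$ is the root level, and $C_3$ does not depend on $C_1$ or $C_2$.*

To deduce Theorem 1, take $x'=0$. Then $\ell_t(x')=0$, so $g_t^i(\omega)=0$ on $B$. Now (7) reads
$$|\tilde F_T(x)-F_T(x)|\le\tfrac\epsilon{100}\big(\tilde F_T(x)+F_T(x)+\eta\big),$$
which implies (2). The size bound is (5).

*Proof of Proposition 1.* Define
$$q=\frac k{k-1},\quad\sigma_j=\frac{2^{-j}}M,\quad s_{ij}=\sigma_i^{1-2/p}\sigma_j^{2/p},\quad c=2p\beta\,3^{p/2},\quad\lambda=\frac{\epsilon_0^{k-1}}{c^k}.$$
Note that $c^q\lambda^{q-1}=\epsilon_0$. Rows with $\pi_t=1$ contribute nothing to the sum in (7). For all other rows, $M\ge1$ forces $\tau_t^j<1$ at every level, so
$$f_t(r_t^j)\le\sigma_j\pi_t\qquad\text{whenever }\pi_t<1.\tag{8}$$

*Step 1: an event that does not refer to $x$.* For all real $v$,
$$e^{v-|v|^q}\le1+v+|v|^q.$$
For $|v|\le1$, this follows from $e^v\le1+v+v^2$. For $|v|>1$, the left side is at most one and the right side is at least one.

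Let $v_t$ be determined before the coins of round $t$. Apply the inequality to $w_tv_t$, and use $\mathbb E[w_t\mid\text{past}]=1$ and $w_t^q=w_t\pi_t^{1-q}$. This gives
$$\mathbb E\Big[\exp\big((w_t-1)v_t-(w_t+1)\pi_t^{1-q}|v_t|^q\big)\ \Big|\ \text{past}\Big]\le1.\tag{9}$$

For levels $i\le j<J$, a sign, a copy and seeds $\omega,\omega'$, put
$$\Delta_t=\big(g_t^{j+1}(\omega')-g_t^j(\omega)\big)\mathbf 1\{\pi_t<1\},\qquad v_t=\pm\lambda\Delta_t/s_{ij}.$$
Let $X_T(\omega,\omega')$ be the product over $t\le T$ of the exponentials in (9). By Tonelli's theorem, $\iint X_T\,d\mathsf P\,d\mathsf P$ is a nonnegative supermartingale starting at one. There are at most $N=2m(2J+1)^2$ such processes. By Lemma 4, with probability at least $1-\delta/4$, all of them satisfy
$$\iint X_T\,d\mathsf P\,d\mathsf P\le4N/\delta\qquad\text{for all }T.\tag{10}$$
Fix a realization of the stream and the weights for which (10) holds. Fix $T$ and an admissible pair with root level $i$. From here on only the seeds are random.

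*Step 2: choosing seeds.* Draw a root seed from $\mathsf P(\cdot\mid A_T^i(x))$, and denote it by both $\omega^{i,x}$ and $\omega^{i,x'}$. For $j>i$ and $y\in\{x,x'\}$, independently draw $\omega^{j,y}$ from $\mathsf P(\cdot\mid A_T^j(y))$.

Lemma 2(1) and (6) give
$$E_T^j(y)\le\tfrac18\,2^{2(j-i)/p}=\frac{\sigma_i}{8s_{ij}}\qquad(j\ge i).\tag{11}$$
In particular, Lemma 2(2) applies at the root. The root seed is therefore accurate for $x'$ as well, and
$$|\hat z_t^j(\omega^{j,y})-z_t(y)|\le\beta r_t^j\qquad\text{for all }t\le T,\ j\ge i,\ y\in\{x,x'\}.\tag{12}$$

By (10), the mean of $X_T(\omega^{j,y},\omega^{j+1,y})$ is at most $4N/\delta$ divided by the $\mathsf P$-probabilities of the two conditioning events. There are at most $2N$ such variables, indexed by $j$, the sign, the copy and $y$. By Markov's inequality, with probability at least $1/2$, none exceeds $4N$ times its mean. In that case Lemma 3 and (11) give, for all of them,
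$$\ln X_T(\omega^{j,y},\omega^{j+1,y})\le CL^2\sigma_i/s_{ij}.\tag{13}$$

We show below that (13) implies (7) for the root seed. The set $B$ of root seeds satisfying (7) then has $\mathsf P(B)\ge\frac12\mathsf P(A_T^i(x))\ge e^{-C_3L^2}$, as required.

*Step 3: increments.* Fix $y$ and a copy. Abbreviate $\ell_t=\ell_t(y)$, $g_t^j=g_t^j(\omega^{j,y})$, $F=F_T(y)$ and $\tilde F=\tilde F_T(y)$.

By (12), $(|\hat z_t^j|-\beta r_t^j)_+$ lies between $|z_t(y)|-2\beta r_t^j$ and $|z_t(y)|$. Hence $g_t^j\le\ell_t$, which proves the first part of (7).

The function $\phi=f_t^{1/p}$ is subadditive on $[0,\infty)$, because $\phi(z)/z$ is nonincreasing. Therefore
$$\ell_t^{1/p}-(g_t^j)^{1/p}\le\phi(2\beta r_t^j)\le2\beta\phi(r_t^j).$$
Using (8) and $u^p-v^p\le pu^{p-1}(u-v)$ for $u\ge v\ge0$, we obtain
$$0\le\ell_t-g_t^j\le2p\beta\,\ell_t^{1-1/p}(\sigma_j\pi_t)^{1/p}\qquad\text{whenever }\pi_t<1.\tag{14}$$
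Since $\sigma_{j+1}\le\sigma_j$, the right side also bounds $|\Delta_t|$. We claim that
$$\pi_t^{1-q}|\Delta_t|^q\le c^q\,\ell_t\,s_{ij}^{q-1}.\tag{15}$$
We may assume $\pi_t<1$. There are two cases.

- If $k=p$, then $q(1-1/p)=1$ and $q/p=q-1$. The claim follows from (14) and $\sigma_j\le s_{ij}$.
- Otherwise $q=2$, $x'=0$ and the labels vanish. Lemma 2(2) gives $|z_t(y)|\le3r_t^i$, so $\ell_t\le3^p\sigma_i\pi_t$ by (1) and (8). Thus
$$\Delta_t^2/\pi_t\le(2p\beta)^2\ell_t(\ell_t/\pi_t)^{1-2/p}\sigma_j^{2/p}\le c^2\ell_ts_{ij}.$$

*Step 4: summing over levels.* Use (13) with both signs, multiply by $s_{ij}/\lambda$, and apply (15):
$$\Big|\sum_{t\le T}(w_t-1)(g_t^{j+1}-g_t^j)\Big|\le c^q\lambda^{q-1}(\tilde F+F)+\frac{CL^2\sigma_i}\lambda.$$
By (6), $\sigma_i\le2\rho G/M$. Since $c=O(\sqrt L)$, a large enough $C_2$ ensures $M\ge2CL^2\rho(c/\epsilon_0)^k$. The last term is then at most $\epsilon_0G$. So the whole right side is at most $2\epsilon_0(\tilde F+G)$.

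At the finest level, use (14), Hölder's inequality, $(w_t+1)\pi_t\le2$ and (4):
$$\sum_{t\le T}|w_t-1|(\ell_t-g_t^J)\le2p\beta(\tilde F+F)^{1-1/p}(2n\sigma_J)^{1/p}\le\epsilon_0(\tilde F+F)^{1-1/p}\eta^{1/p}\le\epsilon_0(\tilde F+G).$$
Finally, write $\ell_t-g_t^i=(\ell_t-g_t^J)+\sum_{j=i}^{J-1}(g_t^{j+1}-g_t^j)$. The total error is at most $(4J+1)\epsilon_0(\tilde F+G)$, which proves (7). ∎

## 4 Online Active Regression

With hidden labels, $F_T$ itself cannot be estimated, because a single unqueried outlier may dominate it. However, Proposition 1 says that the sampling errors at $x$ and $x'$ are both close to the same quantity, $\sum_t(w_t-1)g_t^i(\omega)$. That quantity cancels when we compare the two vectors.

A second difficulty is that a sampled outlier can receive a very large weight. We handle it by running several copies and using the one with the smallest optimum. The learner runs Algorithm 1 with $k=p$ and $m=\lceil C_1L^2\rceil$. It queries $b_t$ whenever some copy keeps row $t$, and it returns $\hat x$, where
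$$(\hat h,\hat x)\in\operatorname*{arg\,min}_{h\in[m],\ x\in\mathcal K}\tilde F_T^h(x).$$

**Theorem 2.** *Against every adaptive adversary, with probability at least $1-\delta$, this learner queries $O(d^{p/2}L^{2p+5}/\epsilon^p)$ labels and satisfies (3) simultaneously for all $T$ and $\mathcal K$.*

The next result shows that this label bound, and the power of $d$ in Theorem 1, are optimal up to logarithmic factors. Its proof in Appendix B adapts the hidden-outlier constructions of [14, 15, 19].

**Proposition 2.** *Let $f_t(z)=|z|^p$, with $d$ sufficiently large and $\epsilon$ sufficiently small in terms of $p$. The following hold even if all rows are known in advance.*

1. *For some rows, (2) requires keeping $\Omega((d/\ln d)^{p/2})$ of them.*
2. *There are $n=\Theta((d/\ln d)^{p/2}\epsilon^{-p})$ rows and a finite $\mathcal K$ such that every learner reading at most $n/4$ labels violates (3) with probability at least $1/2$ on some labels.*

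For $p=2$, the factor $1/\epsilon^2$ in Theorem 1 is also necessary [8]. So are $\Omega(d/\epsilon^2)$ labels for unconstrained $\ell_1$ regression [16]. For particular losses without constraints, a better power of $\epsilon$ is possible [15, 19].

### 4.1 Proof of Theorem 2

The number of queries is bounded by (5). We first show that, with high probability,
$$\min_{h\in[m]}\tilde F_T^h(x)\le34(F_T(x)+\eta)\qquad\text{for all }T\text{ and }x\in\mathbb B.\tag{16}$$

For each level $i$, let $U_i=8/(\rho2^i)$ and
$$Y_T^i(\omega)=\exp\sum_{h\in[m]}\sum_{t\le T}\Big(\min\Big\{\frac{w_t^hg_t^i(\omega)}{U_i},1\Big\}-\frac{2g_t^i(\omega)}{U_i}\Big).$$
The coins of a round are conditionally independent, and $e^v\le1+2v$ on $[0,1]$. Hence $\int Y_T^i\,d\mathsf P$ is a nonnegative supermartingale starting at one. With probability at least $1-\delta/4$, it is at most $4(2J+1)/\delta$ for all $i$ and $T$. Assume this event, the event in (5) and the event of Proposition 1. Together they have probability at least $1-\delta$.

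Apply Proposition 1 with $x'=x$. Then $G=2F_T(x)+\eta$, and $8G\le U_i<16G$ by (6). Since $\mathsf P(B)\ge e^{-C_3L^2}$, some $\omega\in B$ has $\ln Y_T^i(\omega)\le CL^2$, with $C$ independent of $C_1$. For this seed $\sum_{t\le T}g_t^i\le G$. Thus, for large enough $C_1$,
$$\sum_h\sum_{t\le T}\min\{w_t^hg_t^i/U_i,\,1\}\le m/4+CL^2<m.$$
For some copy $h$, the inner sum is below one. None of its terms is then truncated, so $\sum_{t\le T}w_t^hg_t^i<16G$. By (7),
$$\tilde F_T^h(x)\le F_T(x)+16G+\tfrac1{100}\big(\tilde F_T^h(x)+G\big).$$
Since $F_T(x)\le G/2$, this gives $\tilde F_T^h(x)\le17G$ and proves (16).

Now let $x^*$ minimize $F_T$ over $\mathcal K$. Write $F^*=F_T(x^*)$ and $\tilde F=\tilde F_T^{\hat h}$. By (16) and the choice of $(\hat h,\hat x)$, we have $\tilde F(\hat x)\le34(F^*+\eta)$. Define the two gaps
$$\tilde e=\tilde F(x^*)-\tilde F(\hat x)\ge0,\qquad e=F_T(\hat x)-F^*\ge0.$$
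Apply Proposition 1 to the pair $(\hat x,x^*)$ and the copy $\hat h$, now with $G=2F^*+e+\eta$. Subtracting the two sums in (7) cancels $g_t^i$ and leaves
$$\tilde e+e\le\frac\epsilon{100}\big(\tilde F(x^*)+\tilde F(\hat x)+2G\big)\le\frac\epsilon{100}\big(\tilde e+2e+72(F^*+\eta)\big).$$
Therefore $e\le\epsilon(F^*+\eta)$, which is (3). ∎

## 5 Conclusion

For regression losses of polynomial growth, irrevocable decisions and an adaptive adversary change the optimal dependence on the dimension only by logarithmic factors. Several questions remain. First, we have not optimized the powers of $L$, although some dependence on the range of scales is unavoidable online [8]. Second, for $p>2$ we do not have a lower bound matching the product $d^{p/2}/\epsilon^2$ in Theorem 1. Finally, the sampler runs in polynomial time, but minimizing a nonconvex loss over the sample is a separate computational problem that we do not address.

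# Appendix

## A Proofs for Online Coresets

In A.1–A.3 we fix a level $j$ and omit its superscript. By construction, $\|u_t\|_{V_{t-1}^{-1}}=1$ and $0<r_t\le1$. Also $\tau_t>0$, because (1) forces a nonzero loss to be positive away from zero.

### A.1 Proof of Lemma 1

Let $\Gamma\ge1$ be the largest eigenvalue of $V_n$. Since $V_{t-1}\preceq\Gamma I$, we have $\|u_t\|_2^2\le\Gamma$. By (1),
$$\tau_t\|u_t\|_2^2\le2^jr_t^\alpha\|u_t\|_2^2=2^j\|a_t\|_2^\alpha\|u_t\|_2^{2-\alpha}\le2^J\Gamma^{1-\alpha/2}.$$
Summing over $t$ gives $\Gamma\le(1+n2^J)\Gamma^{1-\alpha/2}$, so $\Gamma\le\Lambda$. Since $\tau_t\in[0,1]$, the rank-one determinant formula gives
$$2^{\sum_t\tau_t}\le\prod_t(1+\tau_t)=\det V_n\le\Lambda^d.\qquad∎$$

### A.2 Proof of Lemma 2

(1) Let $\chi_t=\min\{|z_t(x)|/r_t,1\}$. Monotonicity and (1) give $f_t(r_t)\chi_t^p\le\ell_t(x)$. Hence $\sum_{t\le T}\tau_t\chi_t^p\le2^jF_T(x)$. By Hölder's inequality and Lemma 1,
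$$E_T(x)=\sum_{t\le T}\tau_t\chi_t^2\le D^{1-2/p}\big(2^jF_T(x)\big)^{2/p}=\tfrac18\big(\rho2^jF_T(x)\big)^{2/p}.$$

(2) Let $v=x-x'$, so that $u_t^\top v=(z_t(x)-z_t(x'))/r_t$. Suppose by induction that $|u_s^\top v|\le3$ for all $s<t$. By Cauchy–Schwarz,
$$(u_t^\top v)^2\le\|v\|_{V_{t-1}}^2\le4+9\sum_{s<t}\tau_s\min\{(u_s^\top v)^2,1\}\le4+18\big(E_T(x)+E_T(x')\big)\le9.\qquad∎$$

### A.3 Proof of Lemma 3

**The predictor.** Let $K=8\ln(4nd)$ and $\vartheta_s=\min\{1,K\tau_s\}$. The seed consists of independent uniform and standard Gaussian variables. From them, the predictor generates the following independent objects as the rows arrive:

- a set $S$ containing each index $s$ independently with probability $\vartheta_s$;
- a vector $y_0\sim N(0,I_d)$;
- for each $s$, a number $y_s\sim\nu_s:=(1-\frac1{2n})N(b_s/r_s,1)+\frac1{2n}N(0,\Lambda)$.

It runs ridge regression on these artificial observations:
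$$H_t=I+\sum_{s\in S,\,s\le t}u_su_s^\top,\qquad\bar x_t=H_t^{-1}\Big(y_0+\sum_{s\in S,\,s\le t}u_sy_s\Big),\qquad\hat z_t=a_t^\top\bar x_{t-1}-b_t.$$

Fix the stream, $T$ and $x$, and write $A=A_T(x)$. Let $P$ be the law of $(S,y_0,y_1,\dots,y_n)$, which determines whether $A$ occurs. Define a second law $Q$ with the same distribution of $S$. Given $S$, draw independently $y_0\sim N(x,I_d)$, $y_s\sim N(u_s^\top x,1)$ for $s\in S\cap[T]$, and $y_s\sim\nu_s$ for all other $s$.

**The predictions are accurate under $Q$.** Fix $t$. Since $\tau_s\le\vartheta_s$,
$$H_t\succeq I+\sum_{s\le t}\mathbf 1\{s\in S\}\frac{\tau_s}{\vartheta_s}u_su_s^\top.$$
The right side has mean $V_t$. Conjugate it by $V_t^{-1/2}$. Each summand with $\vartheta_s<1$ then has norm at most $\|u_s\|_{V_t^{-1}}^2/K\le1/K$. The other summands are deterministic and can be split into pieces of norm at most $1/K$.

By Lemma 5 and a union bound, $H_t\succeq V_t/2$ for all $t$, except with probability $nde^{-K/8}=1/4$.

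Given such an $S$, for $t\le T$ we have $\bar x_{t-1}-x\sim N(0,H_{t-1}^{-1})$ under $Q$. So $\hat z_t-z_t(x)$ is a centered Gaussian of variance at most $2r_t^2$. Its absolute value exceeds $2\sqrt{\ln8n}\,r_t$ with probability at most $1/(4n)$. Hence $Q(A)\ge1/2$.

**The cost of the change of measure.** Let $\zeta_s=z_s(x)/r_s$. We compare $N(u_s^\top x,1)$ with each component of $\nu_s$, paying the logarithm of the inverse mixture weight. Since $(u_s^\top x)^2\le\Lambda$ by Lemma 1,
$$\mathrm{KL}\big(N(u_s^\top x,1)\,\|\,\nu_s\big)\le\min\Big\{\frac{\zeta_s^2}2+\frac1n,\ \ln(2n)+\frac{1+\ln\Lambda}2\Big\}\le\frac1n+CL\min\{\zeta_s^2,1\}.$$
This cost is paid only when $s\in S$, which has probability $\vartheta_s=\min\{1,K\tau_s\}$. The shift of $y_0$ costs at most $1/2$. By the chain rule,
$$\mathrm{KL}(Q\|P)\le\tfrac32+CL^2E_T(x).$$
Data processing gives $\mathrm{KL}(Q\|P)\ge Q(A)\ln(1/P(A))-\ln2$. With $Q(A)\ge1/2$, we conclude that $\ln(1/P(A))\le5+CL^2E_T(x)$. ∎

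### A.4 Proof of Corollary 1

Let $\gamma=(\epsilon\eta\delta/(2n))^{1/\alpha}$. Apply Theorem 1 with $p=2$, the loss $\min\{z^2,\gamma^2\}$ and additive parameter $\eta\gamma^2/2$. This changes $L$ by a constant factor. By Markov's inequality, we may also assume $\sum_tw_t\le n/\delta$.

(1) For $s\in[\gamma,1]$, evaluate (2) at $\gamma x/s$ and multiply by $s^2/\gamma^2$. This gives (2) for the loss $\min\{z^2,s^2\}$ with additive parameter $\eta s^2/2$.

Given $f(z)=\psi(z^2)$, replace $\psi$ on $[0,\gamma^2]$ by its chord, and call the resulting loss $\bar f$. Then $0\le f-\bar f\le\gamma^\alpha$. By concavity, there is a nonnegative measure $\nu$ on $[\gamma,1]$ with
$$\bar f(z)=\int\min\{z^2,s^2\}\,\nu(ds)\quad(|z|\le1),\qquad\int s^2\,\nu(ds)=f(1)\le1.$$
Integrating gives (2) for $\bar f$ with additive parameter $\eta/2$. Returning from $\bar f$ to $f$ adds an error of at most $\gamma^\alpha n/\delta=\epsilon\eta/2$.

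(2) We may assume that $x$ is nonzero and lies in the span of the first $T$ rows. Apply part (1) at $x/\|x\|_2$ to the loss $z\mapsto f(\|x\|_2z)/f(\|x\|_2)$. On $[-1,1]$, this loss lies between $z^2$ and $|z|^\alpha$. Its objective is therefore at least $\kappa^{-2}=\eta$, which absorbs the additive term. ∎

### A.5 Miscellaneous Lemmas

**Lemma 4 (Ville's inequality).** *A nonnegative supermartingale with $X_0=1$ satisfies $\mathbb P(\sup_TX_T\ge u)\le1/u$ for every $u>0$.*

**Lemma 5 (Matrix Chernoff [17]).** *Let $Z_1,\dots,Z_N$ be independent positive semidefinite $d\times d$ matrices with $\|Z_s\|\le1/K$ almost surely and $\sum_s\mathbb EZ_s=I$. Then $\mathbb P\big(\lambda_{\min}(\sum_sZ_s)\le1/2\big)\le de^{-K/8}$.*

## B Proof of Proposition 2

Let $\mu=\sqrt{2p\ln d/d}\le1/4$ and $N=\lfloor\mu^{-p}\rfloor$, so that $16\le N<d^{p/2}$. Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, some pair has $|v_i^\top v_l|>\mu$ with probability at most $N^2d^{-p}<1$. Fix vectors for which no pair does.

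(1) Use the first $\lfloor N/16\rfloor$ vectors as rows, and let $\epsilon\le1/4$. For each row, $1\le F(v_i)\le17/16$. So (2) forces $1/2\le\tilde F(v_i)\le2$, and in particular every weight is at most $2$. If row $i$ were discarded, then $\tilde F(v_i)\le2(N/16)\mu^p\le1/8$. Hence every row must be kept.

(2) Repeat each of the $N$ vectors $R=\lfloor(10\epsilon)^{-p}\rfloor$ times, so that $n=NR$. Put $s=R^{-1/p}\ge10\epsilon$. Let $\mathcal K=\{x_1,\dots,x_N\}$, where $x_i=s_iv_i$ is scaled so that $R\sum_l|v_l^\top x_i|^p=1$. Since $\sum_l|v_l^\top v_i|^p\in[1,2]$, we have $s_i\in[0.7s,s]$.

Give one uniformly random row the label $1$ and all other rows the label $0$. If that row is a copy of $v_l$, then
$$F(x_i)=1+\varphi(v_l^\top x_i),\qquad\varphi(u)=(1-u)^p-|u|^p.$$
Since $\varphi'(0)=-p$, we have $\varphi'\le-1$ on $[-s,s]$ for small $\epsilon$. Also $v_l^\top x_l\ge0.7s$, while $v_l^\top x_i\le s/4$ for $i\ne l$. Hence $F(x_l)\le2$, and $F(x_i)\ge F(x_l)+4.5\epsilon$ for $i\ne l$. Only $x_l$ satisfies (3).

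Fix the learner's randomness and consider its run on all-zero labels. It reads at most $n/4$ positions and returns some $x_i$. On the random instance, it can succeed only if the nonzero label is in one of these positions or $l=i$. This has probability at most $1/4+1/N<1/2$. Averaging over the learner's randomness gives a label vector on which it fails with probability at least $1/2$. ∎
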